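# A Complexity Classification of Learning-to-Communicate over Periodic Information Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning-to-communicate (LTC), a team optimizes what its members say together with what they do, on top of a given baseline of information sharing. Liu, You and Zhang obtained quasi-polynomial algorithms for several quasi-classical baselines, provided that communication decisions ignore private information. We determine the complexity of planning without this restriction. We fix any number of agents and any periodic baseline in which agents pass on everything they know, and consider tabular finite-horizon models whose joint observation determines the state. Call a group of agents *synchronized* if, once per period, each member learns within one step what the others know. Then planning is in P if sharing is instantaneous. Otherwise it is NP-complete if the whole team is synchronized. Failing that, it is PSPACE-complete if the agents whose observations do not reach everyone are synchronized among themselves, and NEXP-complete if they are not. The lower bounds hold with an uncontrolled state, additive rewards and free messages, so they hold for strictly quasi-classical problems. In particular, two-step delayed sharing is PSPACE-hard even to approximate. Under the weaker assumption of $\gamma$-observability with constant $\gamma$, synchronized teams admit near-optimal planning in quasi-polynomial time with an NP oracle, whether or not the baseline is quasi-classical.

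## I. Introduction

Learning-to-communicate (LTC) was introduced in deep multi-agent reinforcement learning so that agents could discover what to tell each other about their private observations [3, 4]. Liu, You and Zhang [1] recently gave it a theory. They model LTC as a decentralized partially observable Markov decision process (Dec-POMDP) with a fixed *baseline* of sharing, to which the agents add messages of their choice. They then ask which baseline information structures make the problem tractable.

Their positive results concern *quasi-classical* (QC) baselines, in which an agent knows whatever was known to those who influence her. These results also require communication decisions to depend on common information only. This excludes an agent who encodes her observation, or who speaks because she has seen something unusual.

The restriction is supported in [1] by an NP-hardness result, obtained from the team decision problem [5]. That result leaves the main question open, because the same NP-hardness is present in a single step without any communication. It is consistent with LTC being a short list of one-step problems joined by a small dynamic program. It is also consistent with LTC being far harder than any one-step problem.

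We show that both happen, and we identify exactly when. The dividing line differs from quasi-classicality.

**Contributions.** Throughout, the number of agents and the baseline are fixed. The baseline is periodic and relays what it delivers, and data attached to a message comes from a bounded window of the sender's history.

(i) For every such baseline, we classify LTC planning with a jointly observed state as in P, NP-complete, PSPACE-complete or NEXP-complete (Theorem II.4).

(ii) The lower bounds come from communication alone. They hold for strictly QC instances with an uncontrolled state, additive rewards and no communication cost. If some agent's observations reach everyone, they hold for additive error $H^{1-\delta}$, where $H$ is the horizon and $\delta>0$ is any constant.

(iii) For synchronized baselines and $\gamma$-observable models, we give a quasi-polynomial planner with an NP oracle (Theorem IV.4). It needs neither quasi-classicality nor the three structural assumptions of [1].

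(iv) For every other baseline, we show unconditionally that near-optimal communication can require exponentially many memory states (Proposition III.4).

### A. Related Work

**Complexity of decentralized planning.** The team decision problem is NP-complete [5]. Two-agent planning without sharing is NEXP-complete, even with a jointly observed state [6]. Unrestricted free communication centralizes the problem, while general communication models remain NEXP-complete because they contain the no-sharing model [7, 8]. Bedaywi et al. [9] study the computation of short protocols for one-shot games. The PSPACE lower bounds in [1] embed an unobservable POMDP by withholding an informative sensor forever and making messages too costly to use. Ours apply with bounded delays and free messages. We are not aware of an earlier classification of LTC by its baseline.

**Delayed sharing.** Delayed sharing goes back to Witsenhausen [10], whose separation conjecture holds for delay one and fails for longer delays [11]. Ooi et al. [12] extended separation to teams that share with one-step delay once per period. Our Lemma IV.1 adapts their block decomposition to messages and to subteams. Our polynomial-space algorithm implements the common-information approach [13, 14]. In distributed synthesis, architectures have been classified by decidability through information forks and hierarchies [15, 16].

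**Observability and interactive proofs.** We use the filter stability theorem of Golowich, Moitra and Rohatgi [17], which Liu and Zhang [2] brought to the multi-agent setting. Our reductions start from interactive proofs [18, 19, 20], and hidden random spot checks are standard in POMDP lower bounds [21, 22]. The new ingredient is a way to store the verifier's entire memory in the agents' *code*, when the environment cannot record anything they say or do.

## II. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_{a:b}=(x_a,\dots,x_b)$. Quantities indexed outside $[H]$ are null. A *node* is a pair $(i,t)\in[n]\times\mathbb Z$ and stands for agent $i$ at step $t$.

### A. Learning-to-Communicate Formulation

**Decision-making components.** An instance has a horizon $H$, a finite state space $\mathcal S$, and finite joint action and observation spaces $\mathcal A=\prod_i\mathcal A_i$ and $\mathcal O=\prod_i\mathcal O_i$. The dynamics are
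$$s_1\sim\mu_1,\qquad o_h\sim\mathbb O_h(\cdot\mid s_h),\qquad s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h),$$
and the reward is $\mathcal R_h(s_h,a_h)\in[0,1]$. Alphabets may vary with $h$.

The instance is *$\gamma$-observable* if $\|\mathbb O_h^\top(b-b')\|_1\ge\gamma\|b-b'\|_1$ for all $h$ and all distributions $b,b'$ on $\mathcal S$. We call it *decodable* if $\gamma=1$. This is equivalent to $o_h$ determining $s_h$.

**Communication components.** The baseline is described by a relation $u\preceq v$, read as "the observation made at node $u$ is available at node $v$".

**Definition II.1 (Baseline).** A baseline of period $P$ is a reflexive and transitive relation $\preceq$ on nodes such that:

- (a) $(i,t)\preceq(i,t+1)$;
- (b) $(i,t)\preceq(j,t')$ implies $t\le t'$;
- (c) $(i,t)\preceq(j,t')$ if and only if $(i,t+P)\preceq(j,t'+P)$.

Transitivity and (a) say that agents remember what they know and pass all of it on. The definition covers delayed broadcast, networks with link latencies, periodic schedules, and no sharing.

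At step $h$, agent $i$ chooses a message $m_{i,h}\in\mathcal M_{i,h}$. Before the control actions of that step, everyone receives
$$z_{i,h}=\phi_{i,h}(o_{i,h-W:h},\,a_{i,h-W:h-1},\,z_{i,h-W:h-1},\,m_{i,h}),$$
which includes $m_{i,h}$. Here $W\ge0$ is a fixed constant. The team pays $\mathcal K_h(z_h)\in[0,1]$. In the examples of [1], private information lies in such a window, so all their additional-sharing functions have this form.

**Strategies and solution concept.** The information of agent $i$ before and after the messages of step $h$ is
$$\tau_{i,h^-}=\big((o_u)_{u\preceq(i,h)},\,z_{1:h-1}\big),\qquad \tau_{i,h^+}=(\tau_{i,h^-},z_h).$$
A strategy $g$ chooses $m_{i,h}$ as an arbitrary function of $\tau_{i,h^-}$, and $a_{i,h}$ as an arbitrary function of $\tau_{i,h^+}$. Randomization does not help a team. Let
$$J(g)=\mathbb E^g\sum_{h=1}^H\big(\mathcal R_h(s_h,a_h)-\mathcal K_h(z_h)\big),\qquad \mathrm{OPT}=\max_gJ(g).$$
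A strategy is *$\epsilon$-team-optimal* if $J(g)\ge\mathrm{OPT}-\epsilon$.

If $u\preceq v$ and $u$ is at an earlier step, then $v$ can compute $a_u$ from $g$. Whether such actions are shared or remembered therefore does not affect $\mathrm{OPT}$, and we use them freely in upper bounds.

For fixed $n$, $\preceq$ and $W$, the problem $\mathrm{LTC}(\preceq)$ is the following. Given a decodable instance as explicit rational tables for each step, and a rational $\alpha$, decide whether $\mathrm{OPT}\ge\alpha$.

### B. Information Structures of LTC

Agent $j$ *hears from* agent $i$ if $(i,t)\preceq(j,t')$ for some $t,t'$. By (a) and (c), there is a constant $\Delta\ge1$ such that $(i,t)\preceq(j,t+\Delta)$ for all $t$ whenever $j$ hears from $i$. Hearing is transitive.

An agent is *public* if everyone hears from her, and *hidden* otherwise. Let $\mathsf{Hid}$ be the set of hidden agents. By transitivity, no public agent hears from a hidden one.

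**Definition II.2 (Synchronization).** A set $U\subseteq[n]$ is *synchronized* if there is a step $\theta$ with
$$(i,\theta)\preceq(j,\theta+1)\quad\text{for all }i,j\in U.$$
The baseline is *instantaneous* if $(i,t)\preceq(j,t)$ for all $i,j,t$.

The empty set and singletons are synchronized.

**Definition II.3 (Pure communication instance).** A decodable instance is a *pure communication instance* if:

- $\mathbb T_h$ does not depend on the actions;
- $\mathcal R_h(s,a)=\sum_i\mathcal R_{i,h}(s,a_i)$;
- $z_{i,h}=m_{i,h}$ and $\mathcal K_h=0$.

Without messages, no agent in such an instance influences another, so it is strictly QC in the sense of [1]. Messages that depend only on common information convey nothing here. Under that restriction, it is optimal for each agent to run a Bayes filter and act greedily.

Our main result is the following.

**Theorem II.4 (Classification).** *For every baseline $\preceq$, the complexity of $\mathrm{LTC}(\preceq)$ is:*

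| Baseline | Complexity |
|---|---|
| instantaneous | in P |
| not instantaneous, $[n]$ synchronized | NP-complete |
| $[n]$ not synchronized, $\mathsf{Hid}$ synchronized | PSPACE-complete |
| $\mathsf{Hid}$ not synchronized | NEXP-complete |

*All lower bounds hold for pure communication instances. If at least one agent is public, then for every fixed $\delta\in(0,1)$ they hold for distinguishing $\mathrm{OPT}=H$ from $\mathrm{OPT}\le H-H^{1-\delta}$.*

The lower bounds are Lemma III.1 and Theorems III.2 and III.3. The upper bounds are Theorem IV.2.

## III. Hardness from Communication Alone

We say that a baseline is *gap-hard* for a complexity class if, for every fixed $\delta\in(0,1)$, it is hard for that class to distinguish pure communication instances with $\mathrm{OPT}=H$ from those with $\mathrm{OPT}\le H-H^{1-\delta}$. Proofs for this section are in Appendix A.

As soon as one agent can tell another something new, choosing a single code is hard.

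**Lemma III.1.** *Every baseline that is not instantaneous is gap-hard for NP.*

Without synchronization, the codes used at different steps constrain one another.

**Theorem III.2.** *If $[n]$ is not synchronized, then the baseline is gap-hard for PSPACE.*

To see the mechanism, consider a sender whose observation reaches the receiver two steps late. We make the receiver's decoding table encode a truth assignment. The sender usually observes a default symbol, but occasionally observes a *mark* on a literal. If that literal is false, she has a message that discloses the mark. If it is true, she must send the default message.

After the default message, the receiver cannot rule out a mark on any true literal. Her next table is penalized if it contradicts a marked literal, so it must encode the same assignment. In this way the code carries polynomially many bits from step to step, although the state holds only logarithmically many. That is enough to verify an interactive proof.

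If a group of agents can run this construction unheard by some other agent, that agent can serve as a second prover.

**Theorem III.3.** *If $\mathsf{Hid}$ is not synchronized, then deciding whether $\mathrm{OPT}=H$ in a pure communication instance is NEXP-hard. If, in addition, some agent is public, then the baseline is gap-hard for NEXP.*

The construction also rules out small summaries of the history, with no complexity assumption.

**Proposition III.4.** *Suppose $[n]$ is not synchronized, and fix $\epsilon>0$. For every $N$ there is a pure communication instance of size $\mathrm{poly}(N)$ with the following property. In every $\epsilon$-team-optimal strategy, at some node $(i,h)$, the map $o_{i,h}\mapsto m_{i,h}$ takes at least $2^{N-1}$ different forms as the rest of $\tau_{i,h^-}$ varies.*

## IV. Solving LTC Problems Provably

Proofs for this section are in Appendix B. The transitions, rewards, costs and functions $\phi_{i,h}$ are now arbitrary.

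### A. Decomposition at Synchronization Steps

Let $L_0=P+\Delta+W$. The *local window* of a decision at $(i,h)$ consists of the following items from steps $h-L_0$ onward:

- the observations $o_u$ with $u\preceq(i,h)$;
- the actions $a_u$ with $u\preceq(i,h)$ taken before step $h$;
- the additional sharing received so far.

The *public record* consists of all additional sharing so far and the public agents' observations up to step $h-\Delta$. Every agent knows it.

**Lemma IV.1.** *Consider a decodable instance. Let $U$ be $[n]$ or $\mathsf{Hid}$, suppose $U$ is synchronized, and fix the strategies of the agents outside $U$. Then $U$ has a joint best response in which each decision depends only on its local window and the public record. If $U=[n]$, the local window suffices.*

### B. Matching Upper Bounds

When the whole team is synchronized, Lemma IV.1 gives an optimal strategy of polynomial size. When only the hidden agents are, it bounds the private information that anyone needs, so a coordinator can search in polynomial space.

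**Theorem IV.2.** *$\mathrm{LTC}(\preceq)$ is always in NEXP. It is in PSPACE if $\mathsf{Hid}$ is synchronized, in NP if $[n]$ is synchronized, and in P if the baseline is instantaneous. If $[n]$ is synchronized, an optimal strategy for a decodable instance can be computed in polynomial time with an NP oracle.*

### C. Planning under $\gamma$-Observability

Observable instances reduce to decodable ones with the same baseline.

**Lemma IV.3.** *Let $\mathcal L$ be a $\gamma$-observable instance of size $|\mathcal L|$, and let $\epsilon\in(0,1)$. In time*
$$\mathrm{poly}(|\mathcal L|)\cdot(|\mathcal O||\mathcal A|)^{O(\gamma^{-4}\log(2|\mathcal S|H/\epsilon))}\tag{1}$$
*one can construct a decodable instance with the same baseline whose optimal strategies are $\epsilon$-team-optimal for $\mathcal L$.*

Combining this lemma with Theorem IV.2 gives the following.

**Theorem IV.4.** *If $[n]$ is synchronized, an $\epsilon$-team-optimal strategy for a $\gamma$-observable instance can be computed in time (1) with an NP oracle.*

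For constant $\gamma$, the bound (1) is quasi-polynomial. Decodable instances are $\gamma$-observable for every $\gamma\le1$, so the lower bounds of Section III apply here too. Lemma III.1 accounts for the oracle, and Theorem III.2 for the synchronization hypothesis.

## V. Consequences for Quasi-Classical LTC

The classification covers the baselines of all eight examples in [1]. Examples 1, 3, 5 and 6 share observations within one step. Examples 2, 4, 7 and 8 have a delay parameter $d$, and at most one agent controls the state. The next result is proved in Appendix C.

**Corollary V.1.** *Fix $n\ge2$ and $d$. Consider decodable instances, and allow communication decisions to depend on private information.*

- *(a) Planning is NP-complete for Examples 1, 3, 5 and 6 of [1], and for Examples 2, 4, 7 and 8 with $d=1$.*
- *(b) Planning is PSPACE-complete for Examples 2, 4, 7 and 8 with $d\ge2$.*
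- *(c) For Example 4 with $d\ge2$, approximating $\mathrm{OPT}$ within any fixed additive constant is PSPACE-hard. This holds even with additive rewards and under the assumptions of [1] on observability, control-useless actions and non-degenerate emissions.*

For the instances in (c), the algorithm of [1] runs in quasi-polynomial time once communication decisions are restricted to common information. Removing that one assumption makes the problem PSPACE-hard.

Quasi-classicality is thus not sufficient for membership in NP, unless NP = PSPACE. It is not necessary either. Sharing everything with one-step delay once every $P\ge2$ steps is non-classical for general dynamics, but it is synchronized.

Theorem II.4 also settles other familiar baselines:

- A connected, undirected relay network with unit latencies and $n\ge2$ is NP-complete if it is a complete graph, and PSPACE-complete otherwise.
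- Suppose two agents share with delay $d$, and both instantly see the observations of a third agent who hears from neither. The problem is PSPACE-complete for $d\le1$ and NEXP-complete for $d\ge2$.
- With no baseline sharing and $n\ge2$, the problem is NEXP-complete even for strictly QC instances. The lower bound in [1] for QC instances with this baseline is NP-hardness.

## VI. Concluding Remarks

For the baselines of Definition II.1 and a jointly observed state, the complexity of LTC planning is determined by whether sharing is instantaneous and by two synchronization tests. All of the hardness is already present in the design of messages. The gap lower bounds also apply, under randomized reductions, to learners that output efficiently executable strategies, since a known model can be simulated.

Several questions remain. When no agent is public, we have proved hardness only for exact planning. Our hard instances use messages of logarithmic length, and constant-size alphabets may lead to a different classification. We have not treated baselines that deliver an observation while withholding earlier ones, and we give no sample complexity bounds.

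# Appendices

## A. Deferred Details of Section III

The *loss* of a strategy in a pure communication instance is $H-J(g)\ge0$. Every instance in this appendix has a deterministic, injective joint emission. Any observation, action or message alphabet that is not mentioned is a singleton, and any step whose reward is not mentioned has reward 1.

### A.1 Supporting Lemmas

**Lemma A.1 (Repetition).** *Suppose such an instance has minimum loss $\lambda$ and horizon $h_0$, a multiple of $P$. Then $R$ independent copies, played one after another, have minimum loss $R\lambda$.*

*Proof.* Playing each copy optimally gives loss $R\lambda$. Conversely, condition on the states of all copies before a given one. All earlier observations and messages become constants. By periodicity, the strategy then induces a strategy for a single copy, which loses at least $\lambda$. ∎

We can always pad the horizon to a multiple of $P$. With $H=Rh_0$, we have $R\lambda\ge H^{1-\delta}$ once $H^\delta\ge h_0/\lambda$. To prove gap-hardness, it therefore suffices to separate loss $0$ from inverse-polynomial loss.

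We use interactive proofs in the following form. A *stream game* has bits $w_1,\dots,w_N$, a set $I\subseteq[N]$ of coin positions, and a CNF formula $\Phi$. The bits in $I$ are independent fair coins. Prover 1 chooses every other bit as a function of the earlier coins.

- The one-prover game is won if $\Phi(w)$ holds.
- A two-prover game also has a set $Q\subseteq[N-2]$, and Prover 2 outputs a bit as a function of $w_Q$. The game is won if $\Phi(w)$ holds and this bit equals $w_N$.

We put $Q=\emptyset$ in a one-prover game. The *value* is the maximum winning probability.

**Lemma A.2.** *It is PSPACE-hard to distinguish one-prover stream games of value $1$ from those of value at most $1/2$. It is NEXP-hard to distinguish two-prover stream games of value $1$ from those of value at most $1-1/(2N)$.*

*Proof.* Every language in PSPACE has a polynomial-time public-coin interactive proof with perfect completeness and soundness error $1/2$ [18]. Let $w$ be the transcript, followed by the gate values of the verifier's decision circuit, which Prover 1 supplies. Let $\Phi$ say that the gate values are correct and that the circuit accepts.

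Every language in NEXP has a probabilistic polynomial-time verifier with access to a Boolean oracle, such that members are accepted with probability 1 for some oracle and non-members with probability at most $1/2$ for every oracle [19, 20]. We may assume that it makes exactly $k$ queries of a common length, with $k$ a power of two. Following [20], let the stream contain, in order:

1. the verifier's coins $r$;
2. answers $b_1,\dots,b_k$ from Prover 1;
3. coins that select $\iota\in[k]$;
4. from Prover 1, a query $y$, gate values, one padding bit, and $w_N$.

Let $\Phi$ say that the verifier accepts $(r,b)$, that its $\iota$-th query is $y$, and that $w_N=b_\iota$. Let $Q$ be the set of positions of $y$.

For members, provers who follow the correct oracle always win. For non-members, view Prover 2 as an oracle. The verifier rejects this oracle for at least half of the $r$. For such $r$, any accepted $b$ has a first answer that differs from the oracle's, and $\iota$ selects it with probability $1/k$. The game is therefore lost with probability at least $1/(2k)\ge1/(2N)$. ∎

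The next lemma is the only place in the construction where the lack of synchronization is used.

**Lemma A.3.** *If $U$ is not synchronized, then for every step $t$ one can choose a sender $\sigma_t\in U$ and a receiver $\rho_t\in U$ such that:*

- *(R1) $(\sigma_t,t)\not\preceq(\rho_t,t)$;*
- *(R2) $(\sigma_{t-1},t-1)\not\preceq(\sigma_t,t)$ or $(\sigma_{t-1},t-1)\not\preceq(\rho_t,t)$.*

*Proof.* For each $t$ choose $\sigma_t,\sigma_t'\in U$, periodically in $t$, with $(\sigma_t,t)\not\preceq(\sigma'_t,t+1)$.

If $(\sigma_{t-1},t-1)\not\preceq(\sigma_t,t)$, take $\rho_t=\sigma_t'$. Then (R2) holds, and (R1) follows from $(\rho_t,t)\preceq(\rho_t,t+1)$.

Otherwise take $\rho_t=\sigma'_{t-1}$, which gives (R2). If (R1) failed, we would have $(\sigma_{t-1},t-1)\preceq(\sigma_t,t)\preceq(\sigma'_{t-1},t)$, a contradiction. ∎

### A.2 Proof of Lemma III.1

Choose $i,j$ and $t\in[P]$ with $(i,t)\not\preceq(j,t)$. Take a 3-CNF formula on $w_1,\dots,w_N$. At step $t$, agent $i$ observes the state, which is uniform on the union of the variables and the clauses. She sends a message in $[N]$, and agent $j$ answers a pair $(v,b)\in[N]\times\{0,1\}$. The reward is 1 if the state is the variable $w_v$, or a clause satisfied by setting $w_v=b$. Otherwise it is 0.

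Given a satisfying assignment, $i$ names the variable, or a variable that satisfies the clause, and $j$ appends its value. The loss is 0.

Conversely, suppose every state is rewarded. The $N$ messages must decode to $N$ different variables. The decoder therefore gives each variable exactly one value, and this assignment satisfies every clause. An unsatisfiable formula thus forces inverse-polynomial loss, and Lemma A.1 completes the proof. ∎

### A.3 Simulating a Stream Game

Fix an unsynchronized set $U$, with senders and receivers as in Lemma A.3, and fix a stream game. For a two-prover game, also fix an agent $j$ who hears from nobody in $U$. We build a pure communication instance with steps $t=1,\dots,N+1$.

**Symbols.** The symbols at step $t$ form the disjoint union
$$\Sigma_t=\Lambda_t\cup\Pi_t\cup\{\star\}.$$
Here $\Lambda_t$ is the set of literals on $w_1,\dots,w_{\min(t,N)}$, and each literal *means* itself. The elements of $\Pi_t$ are called *pulses*. If $t-1\in Q$, there are two pulses, which mean $w_{t-1}$ and $\neg w_{t-1}$. Otherwise there is a single pulse. A single pulse and $\star$ have no meaning.

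Only $\sigma_t$ speaks at step $t$, and her message alphabet is $\Sigma_t$. The action of $\rho_t$ is a pair $(u,f)\in\Sigma_t\times\{0,1\}$. We call $f$ the *flag*.

**Probes.** At step $t$ the environment draws a *probe* $x_t$, independently of all coins and other probes. It equals $\mathsf{idle}$ with probability $1-\eta$, where $\eta=1/(2N+2)$. Otherwise it is uniform among the following:

- $\mathsf{echo}(u)$, for $u\in\Sigma_t$;
- $\mathsf{mark}(\ell)$, for $\ell\in\Lambda_t$;
- $\mathsf{clause}(D)$, where $D$ is a tautology $w_v\vee\neg w_v$ with $v\le\min(t,N)$ or, when $t=N+1$, a clause of $\Phi$.

We put $x_0=\mathsf{idle}$.

**States and observations.** The state at step $t$ has four components:

- $x_t$, observed by $\sigma_t$;
- $x_{t-1}$, observed by $\sigma_{t-1}$;
- the coin $w_t$ if $t\in I$, observed by all agents in $U$;
- a *stop bit*, observed by everyone, which is 1 if one of $x_1,\dots,x_{t-2}$ is not idle.

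This is an uncontrolled Markov chain of polynomial size, and the joint observation determines its state.

**Rewards.** If the stop bit is 1, the reward is 1. Suppose it is 0. Call step $t$ *excused* if $x_{t-1}\ne\mathsf{idle}$. Call a symbol *forbidden* in either of two cases:

- it means $\neg\ell$ and $x_{t-1}=\mathsf{mark}(\ell)$;
- $t\in I$ and it means the literal falsified by the coin $w_t$.

The receiver passes if her answer is accepted according to the following table.

| Probe $x_t$ | Accepted answers |
|---|---|
| $\mathsf{echo}(u)$ | $(u,0)$; also $(u,1)$ if $u$ is not forbidden |
| $\mathsf{clause}(D)$ | $(\ell,1)$ for $\ell\in D$; also $(\star,0)$ if excused |
| $\mathsf{idle}$ | $(\pi,1)$ for $\pi\in\Pi_t$; also $(\star,0)$ if excused |
| $\mathsf{mark}(\ell)$ | those accepted for $\mathsf{idle}$, and $(\ell,0)$ |

In the one-prover case, the reward is the indicator that the receiver passes.

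In the two-prover case, agent $j$ also acts, choosing $(u',\beta)\in\Sigma_t\times\{0,1\}$. She passes at every excused step. At any other step she fails exactly when:

- $x_t=\mathsf{echo}(u)$ and $u'\ne u$; or
- $t=N$, $x_N=\mathsf{mark}(\ell)$ for a literal $\ell$ on $w_N$, and setting $w_N=\beta$ falsifies $\ell$.

The reward is then the average of the two pass indicators, which is additive.

Let $X$ be the largest number of non-idle probes at any step, and put $\lambda=\frac14(\eta/X)^2$. This is inverse-polynomial in the size of the game.

**Proposition A.4.** *If the stream game has value $1$, the minimum loss is $0$. If it has value $\nu$, every strategy has loss at least $\lambda(1-\nu)$.*

*Proof of the first statement.* Fix provers who always win. At step $t$, every agent in $U$ knows the coins so far and can compute $w_1,\dots,w_{\min(t,N)}$. Call a symbol *true* if its meaning is true or it has no meaning. Exactly one pulse is true.

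Call step $t$ an *alert* step if the message at step $t-1$ was a literal. At any other step, the receiver answers message $u$ with $(u,1)$ if $u$ is true and with $(u,0)$ otherwise. The sender sends:

- $u$ on $\mathsf{echo}(u)$;
- a true literal of $D$ on $\mathsf{clause}(D)$;
- the true pulse on $\mathsf{idle}$, and on $\mathsf{mark}(\ell)$ with $\ell$ true;
- $\ell$ on $\mathsf{mark}(\ell)$ with $\ell$ false.

At an alert step, the sender sends $u$ on $\mathsf{echo}(u)$ and $\star$ on every other probe. The receiver answers $u$ with $(u,0)$.

Consider a step $t$ with stop bit 0. The probes $x_1,\dots,x_{t-2}$ are idle, so by induction no step before $t$ is an alert step. If $t$ is an alert step, then $x_{t-1}\neq\mathsf{idle}$, so the step is excused and the receiver passes. Otherwise $x_{t-1}$ is not a mark on a false literal. Every forbidden symbol is then false and receives flag 0, so the receiver passes again.

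Agent $j$ sets $u'$ equal to the message. At step $N$, if the message is a literal on $w_N$, she chooses $\beta$ to satisfy it. This handles marks on false literals. Otherwise she needs to pass only when $x_1,\dots,x_{N-1}$ are idle. In that case the pulses have told her $w_Q$, because $Q\subseteq[N-2]$. She outputs Prover 2's bit, which equals $w_N$. This handles marks on true literals. ∎

*Proof of the second statement.* Fix a strategy. Call a vector $c$ of coins *good* if, for every $t$, the reward at step $t$ is 1 whenever $x_1,\dots,x_{t-2}$ are idle, whatever $x_{t-1}$ and $x_t$ are.

Each such probe prefix has probability at least $(1-\eta)^{N+1}(\eta/X)^2\ge\frac12(\eta/X)^2$, and a failure costs at least $\frac12$. Hence
$$\text{loss}\ \ge\ \lambda\Pr[c\text{ is not good}].\tag{2}$$
It suffices to construct provers who win on every good $c$.

For any $c$, consider step $t$ when $x_1,\dots,x_{t-1}$ are idle. Let $e_t(x)$ be the message sent on probe $x$, and let $d_t(m)$ be the receiver's answer to message $m$. By (R1), the map $d_t$ does not depend on $x_t$. Both maps depend only on the coins up to step $t$. Call a symbol $u$ *affirmed at $t$* if
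$$d_t(e_t(x))=(u,1)\quad\text{for some probe }x\text{ that is not an echo}.$$
Prover 1 is defined as follows. For $v\notin I$, set $w_v=1$ exactly when the positive literal $w_v$ is affirmed at step $v$. This depends only on earlier coins.

Now fix a good $c$.

**Step 1: the channel is saturated.** The $|\Sigma_t|$ echo probes receive answers with distinct first components, and there are only $|\Sigma_t|$ messages. So for each $u$, the message $e_t(\mathsf{echo}(u))$ is the only one whose answer begins with $u$. In particular, if $u$ is affirmed at $t$, then $(u,0)$ is not in the range of $d_t$.

The step is not excused, since $x_{t-1}$ is idle. The table then shows that some pulse is affirmed, and that each clause probed at step $t$ contains an affirmed literal. If $t\in I$, the literal falsified by the coin is not affirmed, because its echo must receive flag 0.

**Step 2: marks on affirmed literals look idle.** *If a literal $\ell$ is affirmed at $t$, and only one pulse is affirmed at $t$, then $e_t(\mathsf{mark}(\ell))=e_t(\mathsf{idle})$.*

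The answer $(\ell,0)$ is unavailable by Step 1, so $\mathsf{mark}(\ell)$ is answered by $(\pi,1)$ for some pulse $\pi$. This pulse is affirmed, and so is the pulse in the answer to $\mathsf{idle}$. They coincide by hypothesis, so the two messages coincide by Step 1.

**Step 3: affirmations cannot be reversed.** *If a literal $\ell$ is affirmed at $t-1$, and only one pulse is affirmed at $t-1$, then no symbol meaning $\neg\ell$ is affirmed at $t$.*

Replace $x_{t-1}=\mathsf{idle}$ by $x_{t-1}=\mathsf{mark}(\ell)$. Let $e'$ and $d'$ be the resulting encoder and decoder at step $t$. By Step 2, the messages before step $t$ are unchanged. Up to step $t$, the only observations that change are those at $(\sigma_{t-1},t-1)$ and $(\sigma_{t-1},t)$. By (R2) and transitivity, the sender or the receiver at step $t$ sees neither of them. Therefore
$$e'=e_t\quad\text{or}\quad d'=d_t.$$

Suppose that $u$ means $\neg\ell$ and is affirmed at $t$ through the probe $x$. After the replacement $u$ is forbidden, so goodness gives
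$$d'(e'(\mathsf{echo}(u)))=(u,0).$$
If $d'=d_t$, this contradicts Step 1.

If $e'=e_t$, Step 1 gives $e'(x)=e'(\mathsf{echo}(u))$, so $x$ is now answered by $(u,0)$. When $u$ is a literal, $x$ is a clause probe. When $u$ is a pulse, $x$ is idle or a mark. In neither case is $(u,0)$ accepted, even at an excused step. This contradicts goodness.

**Step 4: the formula is satisfied.** We prove the following by induction on $t$, where truth refers to the stream $w$ defined above.

- (i) For $v\le\min(t,N)$, the true literal on $w_v$ is affirmed at $t$.
- (ii) For $v<t$, no symbol meaning the false literal on $w_v$ is affirmed at $t$.
- (iii) The true pulse is the only pulse affirmed at $t$.

Statement (ii) is vacuous for $t=1$. For $t>1$, it follows from Step 3 together with (i) and (iii) at $t-1$.

Some pulse is affirmed. If there are two pulses, (ii) excludes the false one. This gives (iii).

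By the tautology probes, some literal on each $w_v$ with $v\le\min(t,N)$ is affirmed. For $v<t$, it is the true one by (ii). For $v=t\in I$, it is the true one by Step 1. For $v=t\notin I$, the definition of $w_v$ makes an affirmed literal true. This gives (i).

At step $N+1$, every clause of $\Phi$ contains an affirmed literal, and that literal is true by (ii). Hence $\Phi(w)$ holds. This completes the one-prover case.

**Step 5: the second prover.** Consider the run in which all probes are idle. We claim that any two good coin vectors with the same $w_Q$ produce the same messages in this run.

Suppose they do so before step $t$. Agent $j$ hears from nobody in $U$, so apart from messages she sees only stop bits, which are 0. Her map $m\mapsto u'$ at step $t$ is therefore the same for both coin vectors, and it does not depend on $x_t$. By goodness, it inverts the bijection $u\mapsto e_t(\mathsf{echo}(u))$. That bijection is thus the same for both coin vectors. By Steps 1 and 4, $e_t(\mathsf{idle})=e_t(\mathsf{echo}(\pi))$ for the true pulse $\pi$, which is determined by $w_Q$. This proves the claim.

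Consequently, on good coin vectors, the bit $\beta$ that $j$ outputs at step $N$ of the idle run is a function of $w_Q$. Take this function, extended arbitrarily, as Prover 2.

Let $\ell$ be the true literal on $w_N$. By Steps 2 and 4, $j$ has the same information under $x_N=\mathsf{mark}(\ell)$ as under $x_N=\mathsf{idle}$. She passes under the mark, so $\beta=w_N$. The provers therefore win on every good $c$, and (2) completes the proof. ∎

### A.4 Proof of Theorem III.2

Apply Proposition A.4 with $U=[n]$ to the one-prover games of Lemma A.2. Then apply Lemma A.1. ∎

### A.5 Proof of Theorem III.3

Suppose first that some agent $j$ is public. She hears from nobody in $\mathsf{Hid}$. Apply Proposition A.4 with $U=\mathsf{Hid}$ to the two-prover games of Lemma A.2, and then apply Lemma A.1.

Now suppose that no agent is public. Then there are agents $i$ and $j$ such that neither hears from the other. Otherwise hearing would be a total preorder on a finite set, and some agent would be heard by all.

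As in [6], we reduce from the following NEXP-complete tiling problem. The input consists of tile types $\mathbb Z_q$, horizontal and vertical compatibility relations, and $N$ in unary. The question is whether the $2^N\times2^N$ grid has a compatible tiling with tile 0 at the origin.

Call tiles $(t_1,t_2)$ *consistent* for cells $(p_1,p_2)$ if all of the following hold:

- they are equal when $p_1=p_2$;
- they are compatible when $p_2$ is the right or upper neighbor of $p_1$;
- $t_1=0$ when $p_1$ is the origin.

A finite automaton that reads the four coordinates in parallel, least significant bits first, can determine which of these conditions apply.

During steps $1,\dots,N$, the environment draws two independent uniform cells $p_1,p_2$, one bit of each coordinate per step. It also holds a uniform index $\iota\in\{1,2\}$. Agent $i$ observes the current bits and the automaton state. Agent $j$ observes $\iota$ and the current bits of $p_\iota$.

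At step $N+1$, agent $j$ also observes fresh uniform $b\in\{0,1\}$ and $k\in\mathbb Z_q$, and sends $m\in\mathbb Z_q$. Agent $i$ answers $(u,t_1,t_2)\in\mathbb Z_q^3$. The reward is 1 if $(t_1,t_2)$ is consistent and $u-b\,t_\iota=k$, and 0 otherwise. The state consists of the items currently observed, so this is a pure communication instance.

Given a tiling $F$, agent $j$ sends $m=k+bF(p_\iota)$, and agent $i$ answers $(m,F(p_1),F(p_2))$. The loss is 0.

Conversely, suppose the loss is 0. Agent $i$'s answer depends only on $(p_1,p_2,m)$, and agent $j$'s encoder $k\mapsto m$ depends only on $(\iota,p_\iota,b)$. The map $m\mapsto u-b\,t_\iota$ is a left inverse of this encoder. Both maps are therefore bijections of $\mathbb Z_q$ determined by $(\iota,p_\iota,b)$.

Evaluate at $m=0$ and subtract the case $b=1$ from the case $b=0$. This shows that $t_\iota=F_\iota(p_\iota)$ at $m=0$, for some functions $F_1,F_2$. The message 0 occurs with positive probability for every pair of cells, so $(F_1(p_1),F_2(p_2))$ is always consistent. Hence $F_1=F_2$ is a valid tiling. ∎

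### A.6 Proof of Proposition III.4

Use Appendix A.3 with $U=[n]$, $I=[N]$ and the empty formula, and take $R=\lfloor2\epsilon/\lambda\rfloor+1$ copies. The minimum loss is 0.

An $\epsilon$-team-optimal strategy loses less than $\lambda/2$ in some copy. It does so conditionally on some realization of the earlier copies. By (2), at least $2^{N-1}$ coin vectors are good for the induced strategy.

Fix a good vector. By Step 1, a literal $\ell$ is affirmed at $N+1$ exactly when $\mathsf{echo}(\ell)$ shares its message with a clause probe. By Step 4, the affirmed literals are exactly the true ones. Thus $e_{N+1}$ determines the coin vector, and distinct good vectors give distinct encoders. The sender's observation at step $N+1$ contains no coin, so these encoders are distinct maps of her current observation. ∎

## B. Deferred Details of Section IV

### B.1 Proof of Lemma IV.1

There is nothing to prove if $U$ is empty. Otherwise, for both choices of $U$, every agent in $U$ hears from everyone. The agents outside $U$ are public and hear from nobody in $U$.

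Choose a synchronization step $\theta_0\in(-P,0]$, and put $\theta_k=\theta_0+kP$. Block $k$ consists of the steps $\theta_k+1,\dots,\theta_{k+1}$. Define
$$y_k=\Big(\big(o_u:\ u\preceq(i,\theta_k)\text{ for some }i\in U\big),\ a_{U,1:\theta_k},\ z_{1:\theta_k}\Big).$$
By synchronization, every agent in $U$ can compute $y_k$ at every step after $\theta_k$.

A *prescription* $\psi_k$ specifies each decision of $U$ in block $k$ as a function of the part of its information that is not in $y_k$. Choosing a strategy for $U$ is equivalent to choosing $\psi_k$ as a function of $y_k$ for every $k$.

Put $\kappa=\theta_k-\Delta$. Then $y_k$ contains $o_{1:\kappa}$. By decodability and the fixed outside strategies, it determines the whole trajectory through step $\kappa$, including $s_\kappa$ and $a_\kappa$.

Given $y_k$ and $\psi_k$, the law of the trajectory over the steps $\kappa+1,\dots,\theta_{k+1}$ is proportional to the product of:

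- the transition and emission probabilities of these steps, starting from $\mu_1$ if $\kappa<1$;
- the indicators that the trajectory agrees with $y_k$, with the functions $\phi_{i,h}$, with the outside strategies, and with $\psi_k$.

Earlier prescriptions do not enter. The input and output of every decision of $U$ through step $\theta_k$ belong to $y_k$, so the corresponding indicators are constant given $y_k$.

Let $\hat y_k$ consist of the items of $y_k$ from steps $\kappa-W$ onward. If $U\ne[n]$, also include $z_{1:\theta_k}$ and the outside agents' observations through step $\kappa$. The product above depends on $y_k$ only through $\hat y_k$. Indeed, $o_\kappa$ determines $s_\kappa$, each $\phi_{i,h}$ looks back only $W$ steps, and the outside strategies read only outside observations and additional sharing. Moreover, $\hat y_{k+1}$ is a function of $\hat y_k$ and the new items of $y_{k+1}$.

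The best-response problem is therefore an MDP with states $y_k$ and actions $\psi_k$. Its expected block payoff and the law of $\hat y_{k+1}$ depend only on $(\hat y_k,\psi_k)$. By backward induction, the optimal value and some optimal prescription depend only on $\hat y_k$.

At any step $h$ of block $k$ we have $\kappa-W\ge h-L_0$. So $\hat y_k$ and the input of the prescription lie in the local window together with the public record. For $U=[n]$, they lie in the local window. ∎

### B.2 Proof of Theorem IV.2

Let $\xi$ denote the trajectory from step $h-L_0$ up to the current point of step $h$, including states, observations, actions and additional sharing. It has a bounded number of components, and hence polynomially many values. Every local window is part of $\xi$.

**NEXP.** Guess a strategy as a table of exponential size, and evaluate it by summing over all trajectories.

**P.** If sharing is instantaneous, all agents have the same information and know $\xi$. The problem is then an MDP on $\xi$ with $2H$ stages, whose actions are alternately joint messages and joint control actions. It has polynomial size.

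**NP.** By Lemma IV.1 with $U=[n]$, some optimal strategy is a table on local windows, which has polynomial size. Under such a table $\xi$ is a Markov chain, so the value can be computed exactly in polynomial time. All these values have a common denominator of polynomial bit length. Binary search on the value, followed by prefix search on the table, finds an optimal strategy with an NP oracle.

**PSPACE.** Take an optimal strategy, and replace the hidden agents' part by the best response of Lemma IV.1. A public agent hears only from public agents, so her information already lies in her local window and the public record. It therefore suffices to optimize over strategies of this form.

Following [14], consider a coordinator who sees the public record $c$. At each of the $2H$ stages, she chooses a tuple $\psi$ of tables from local windows to decisions. The record then grows by an increment $\zeta$ that is determined by the updated $\xi$.

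Let $b$ be the vector of joint probabilities $\Pr[\xi,c]$, as $\xi$ varies with $c$ fixed. The next vector $b^{\psi,\zeta}$ and the probability-weighted payoff $r_k(b,\psi)$ of stage $k$ are linear in $b$ and computable in polynomial time. The optimum is given by the recursion
$$V_k(b)=\max_\psi\Big\{r_k(b,\psi)+\sum_\zeta V_{k+1}(b^{\psi,\zeta})\Big\},\qquad V_{2H+1}=0.$$
Each $\psi$ has polynomial length. The vectors are unnormalized, so all numbers have a common denominator of polynomial bit length. Depth-first evaluation therefore uses polynomial space. ∎

### B.3 Proof of Lemma IV.3

Let $b_h$ be the posterior of $s_h$ given $(o_{1:h},a_{1:h-1})$. For $h>L$, let $b'_h$ be the posterior computed from the window
$$x_h=(a_{h-L:h-1},\,o_{h-L+1:h})$$
and a uniform prior on $s_{h-L}$. For $h\le L$, the window is the whole history, and we put $b_h'=b_h$. On impossible windows, define $b'_h$ arbitrarily.

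We use the filter stability theorem of [17]. It states that there is a universal constant $C$ such that, in every $\gamma$-observable POMDP, for every policy and every $h$,
$$L\ge C\gamma^{-4}\log(|\mathcal S|/\epsilon')\quad\Longrightarrow\quad\mathbb E\|b_h-b'_h\|_1\le\epsilon'.\tag{3}$$
Take $\epsilon'=\epsilon/(4H^2)$ and the least such integer $L$.

Define an instance $\hat{\mathcal L}$ with state $x_h$, in which each agent observes her own components of $x_h$. The first observation has its true law. The reward and the law of the next observation are
$$\sum_sb'_h(s)\,\mathcal R_h(s,a_h)\qquad\text{and}\qquad\sum_{s,s'}b'_h(s)\,\mathbb T_h(s'\mid s,a_h)\,\mathbb O_{h+1}(\cdot\mid s').$$
Additional sharing and its cost are unchanged. This instance is decodable and can be built in time (1).

An observation in $\hat{\mathcal L}$ adds only earlier observations and actions of the same agent. Any node that receives it could already compute these. The two instances therefore have the same strategies.

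Fix a strategy $g$. Its messages and actions are functions of the joint observation history, so it is a policy for the centralized POMDP, and (3) applies. Replacing the true rewards by those of $\hat{\mathcal L}$ changes the value by at most $H\epsilon'$.

Given any history, the two laws of the next observation differ by at most $\|b_h-b'_h\|_1$ in $\ell_1$. Summing over steps, the laws of $o_{1:H}$ differ by at most $H\epsilon'$. The total payoff lies in $[-H,H]$, so
$$|J_{\mathcal L}(g)-J_{\hat{\mathcal L}}(g)|\le H\epsilon'+H^2\epsilon'\le\epsilon/2.$$
This holds for every $g$. An optimal strategy of $\hat{\mathcal L}$ is therefore $\epsilon$-team-optimal for $\mathcal L$. ∎

## C. Deferred Details of Section V

*Proof of Corollary V.1.* In each example of [1], agent $i$ broadcasts her observations with a fixed delay $d_i$, and no action arrives before the information on which it was based. This is a baseline of period 1 in which every agent is public. It is instantaneous exactly when all $d_i=0$, and synchronized exactly when all $d_i\le1$.

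In Examples 1, 3, 5 and 6 the largest delay is 1. In the other examples it is $d$. An uncontrolled state meets the examples' restrictions on the dynamics. Parts (a) and (b) now follow from Theorem II.4.

For (c), start from the instances of Theorem III.2 with $\delta=1/2$. They are $1$-observable, have additive rewards, and include no control actions in anyone's information. It remains to make each agent's emission injective on distributions over states.

Give all agents a common extra observation that equals $s_h$ with probability $1/H^2$ and is blank otherwise, independently across steps. Each agent's emission is then injective, and the instance is still decodable.

The optimum cannot decrease, since the extra observation can be ignored. It increases by at most 1. Indeed, any strategy can be run in the original instance with all extra observations set to blank, and this changes the play with probability at most $1/H$.

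The two cases thus become $\mathrm{OPT}=H$ and $\mathrm{OPT}\le H-\sqrt H+1$. With enough repetitions, the gap exceeds any fixed constant. ∎
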